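\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathscr{F}_k}
\newcommand{\Em}{E_{\mathrm{max}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Large Average Subtensor Problem:\\ The Ground-State from First Moments Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M^*$ be the largest average of a $k\times\cdots\times k$ subtensor of an order-$p$ tensor with side $N$ and i.i.d.\ standard normal entries. Hegade and K{\i}z{\i}lda\u{g} proved that if $k/N$ is bounded away from $1$ and $p$ is large, then with high probability $M^*$ lies between $(1-\epsilon)\Em$ and $\Em$, where $\Em$ is the value predicted by the union bound. Their lower bound combines a second moment computation, a bivariate tail estimate, and the Borell--TIS inequality.

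We give a short, self-contained proof that uses none of these tools and no Gaussian comparison inequality. We attach an event to each subtensor, observe that few of these events can occur together, and take an expectation. The result is non-asymptotic, and it allows $\epsilon=O(\log^2p/p)$ as $N\to\infty$. The single counting estimate that we need also gives a short proof of their multi Overlap Gap Property theorem.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns the \emph{large average subtensor} problem of Hegade and K{\i}z{\i}lda\u{g}~\cite{HK25}. Let $\boldsymbol{A}\in(\R^N)^{\otimes p}$ have i.i.d.\ $\cN(0,1)$ entries $A_{i_1,\dots,i_p}$, and let $\F$ be the set of tuples $\cI=(I_1,\dots,I_p)$ of $k$-element subsets of $[N]:=\{1,\dots,N\}$. The \emph{ground-state value} is
\[
M^*:=\max_{\cI\in\F}\ \frac{1}{k^p}\sum_{i_1\in I_1,\dots,i_p\in I_p}A_{i_1,\dots,i_p}.
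\]
This is a maximum of $\binom Nk^p$ centered normal variables of variance $k^{-p}$. By a union bound, it is with high probability (w.h.p.) at most
\[
\Em:=\sqrt{\frac{2p}{k^p}\log\binom Nk}.
\]

The main theorem of~\cite{HK25} says that this bound is nearly attained when $p$ is large, even if $k$ is proportional to $N$. The difficulty is the lower bound. In~\cite{HK25}, the second moment method produces a good subtensor with only exponentially small probability, and Gaussian concentration is then needed to raise that probability. This suggests a question:
\begin{center}
\emph{Can the lower bound, like the upper bound, be obtained from a first moment?}
\end{center}
We show that it can. The only probabilistic inputs are the one-dimensional normal tail and the fact that uncorrelated, jointly Gaussian vectors are independent.

\subsection{Connections to Spin Glasses and Gaussian Maxima}\label{sec:connections}
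The problem is a $p$-partite spin glass with Boolean spins, and $\Em$ is the ground-state value of the corresponding Random Energy Model of Derrida~\cite{Der81}. For large $p$, a common route to such a value is the second moment method followed by concentration, an idea due to Frieze~\cite{Fri90}; see~\cite{AGK24,HK25}.

Another classical route to lower bounds on Gaussian maxima is to extract a weakly correlated subfamily, compare it with an equicorrelated family by Slepian's inequality~\cite{Sle62}, and analyze the latter. Lopes and Yao~\cite{LY22} obtain sharp lower-tail estimates in this way. That route could replace our Proposition~\ref{prop:gauss}, and it can give better probability bounds. The merit of Proposition~\ref{prop:gauss} is its direct proof, which needs none of those three steps.

The closest antecedent of that proof known to us is the formula of Chernozhukov, Chetverikov, and Kato~\cite[Lemmas~5 and~6]{CCK15} for the density of a Gaussian maximum. They split according to the maximizing coordinate and regress the other coordinates on it, in order to prove anti-concentration. We borrow this device, but ask a coordinate to exceed only those that are weakly correlated with it. Bounding a Gaussian probability by exhibiting many disjoint events is also the idea of Talagrand's proof of the dual Sudakov inequality~\cite[Section~3.3]{LT91}.

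\subsection{Submatrices and Subtensors: Prior Work}
For $p=2$ and slowly growing $k$, Bhamidi, Dey, and Nobel~\cite{BDN17} determined the ground-state value and its fluctuations, and they asked about $k=\Theta(N)$. Gamarnik and Li~\cite{GL18} analyzed greedy algorithms and established an Overlap Gap Property (OGP). For $p=2$ and $k=\Theta(N)$, there are replica predictions~\cite{EKPZ24} and upper bounds obtained by Gaussian comparison~\cite{Sto26}.

The tensor problem was introduced in~\cite{HK25} and, independently and with methods from physics, in~\cite{EMPZ25}. Bhamidi, Gamarnik, and Gong~\cite{BGG25} then showed that, for slowly growing $k$, the approximation factor $2\sqrt p/(p+1)$ of the greedy algorithm is optimal among online algorithms. We know of no proof of the ground-state theorem in the literature other than the original one.

\section{Overview of Our Results}
We work under the following assumption.
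\begin{assumption}\label{asm}
A constant $\alpha\in(0,1)$ is fixed, and $N,k$ are integers with $1\le k\le\alpha N$.
\end{assumption}
The standing assumption of~\cite{HK25} is $\limsup_{N\to\infty}k/N<1$. It implies Assumption~\ref{asm} for some $\alpha$ and all large $N$.

\paragraph{Ground-State Value} Our main contribution is a new proof of~\cite[Theorem~3.1]{HK25}.
\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Given $\epsilon>0$, if $p$ is large enough, then $(1-\epsilon)\Em\le M^*\le\Em$ w.h.p.
\end{theorem}

\paragraph{Overlap Gap Property} As a by-product, we recover the other large-$p$ result proved in that paper, \cite[Theorem~5.2]{HK25}. We do not revisit its analysis of the greedy algorithm.
\begin{theorem}[Informal, see Theorem~\ref{thm:ogp}]
Given $\gamma>0$, if $p$ is large enough, then the subtensors with average at least $\gamma\Em$ have the ensemble multi OGP ($m$-OGP).
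\end{theorem}

\paragraph{Comparison with~\cite{HK25}} The upper bound on $M^*$ is the same union bound in both papers. The lower bound in~\cite[Sections~8.1--8.2]{HK25} expands a second moment over all vectors of $p$ intersection sizes and splits the sum in two. One part is controlled by a bivariate tail bound and the other by a binomial estimate. The Paley--Zygmund inequality and two applications of the Borell--TIS inequality then finish the proof.

In our proof no joint probability of two subtensors is estimated, and the only object counted is a Hamming ball. There is no amplification step, since the first moment already gives a high-probability bound. The conclusion is also somewhat stronger: it holds for every $N$, so $p$ may grow with $N$, and it comes with an explicit rate in $p$.

\paragraph{Notation} Logarithms are natural, and $\triangle$ denotes symmetric difference. Throughout,
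\[
n:=|\F|=\binom Nk^p,\qquad u_*:=\sqrt{2\log n},\qquad
\Phi_{\cI}=\Phi_{\cI}(\boldsymbol A):=k^{-p/2}\sum_{i_1\in I_1,\dots,i_p\in I_p}A_{i_1,\dots,i_p}.
\]
Thus $M^*/\Em=\max_{\cI}\Phi_{\cI}/u_*$. The $\Phi_{\cI}$ are jointly Gaussian standard normal variables, with
\begin{equation}\label{eq:cov}
\rho(\cI,\cJ):=\mathbb{E}[\Phi_{\cI}\Phi_{\cJ}]=\prod_{j=1}^p\frac{|I_j\cap J_j|}{k}=\prod_{j=1}^p\left(1-\frac{|I_j\triangle J_j|}{2k}\right).
\end{equation}
We write $Q(x):=\PP[\cN(0,1)>x]$ and use the standard bound
\begin{equation}\label{eq:tail}
Q(x)\le\min\left\{1,\frac{1}{x\sqrt{2\pi}}\right\}e^{-x^2/2},\qquad x>0.
\end{equation}

\section{Ground-State Value}
The precise form of the main result is as follows.
\begin{theorem}\label{thm:main}
For all $\epsilon,\alpha\in(0,1)$ there is a $P^*=P^*(\epsilon,\alpha)$ such that, whenever $p\ge P^*$ and $1\le k\le\alpha N$,
\begin{align}
\PP\bigl[(1-\epsilon)\Em\le M^*\le\Em\bigr]&\ge1-\frac{1}{\sqrt{4\pi p\log\binom Nk}}-2\binom Nk^{-\epsilon p/8},\label{eq:main1}\\
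\PP\bigl[(1-\epsilon)\Em\le M^*\le(1+\epsilon)\Em\bigr]&\ge1-3\binom Nk^{-\epsilon p/8}.\label{eq:main2}
\end{align}
\end{theorem}

\paragraph{Probability Estimate} For fixed $p$ and $N\to\infty$, the right side of~\eqref{eq:main1} is $1-\Theta\bigl((\log\binom Nk)^{-1/2}\bigr)$. This is the assertion of~\cite[Theorem~3.1]{HK25}; the case $\epsilon\ge1$ follows by monotonicity. Likewise,~\eqref{eq:main2} gives the refinement stated in~\cite[Equation~(6)]{HK25}.

The next two remarks are not needed for the theorem. They are verified in Section~\ref{sec:remarks}.
\begin{remark}\label{rem:rate}
Let $\epsilon_p:=\bigl(16+32/\log(1/\alpha)\bigr)(\log^2p)/p$. For each $p\ge3$ with $\epsilon_p<1$, both bounds hold with $\epsilon=\epsilon_p$ once $N$ is large enough.
\end{remark}
\begin{remark}\label{rem:alpha}
The threshold is written $P^*(\epsilon)$ in~\cite{HK25}, where the scaling of $k$ is fixed in advance. It depends on $\alpha$ there too, through~\cite[Proposition~8.1]{HK25}. This dependence is unavoidable: for every $p$ there is an $\alpha<1$ such that $M^*\le\Em/3$ w.h.p.\ when $k=\lfloor\alpha N\rfloor$.
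\end{remark}

\subsection{Proof Overview for Theorem~\ref{thm:main}}
Call two subtensors \emph{neighbors} if their correlation exceeds a small constant $\delta$.

\paragraph{Each Subtensor Has Few Neighbors} By~\eqref{eq:cov}, neighbors differ in only $O_\delta(k)$ of their $pk$ indices. For large $p$, the number $B$ of neighbors of a subtensor is therefore at most a small power of $n$.

\paragraph{A Low Maximum Would Create Too Many Winners} Fix a level $u$ slightly below $u_*$, so that $nQ(u)$ is much larger than $B$. Say that $\cI$ \emph{wins} if $\Phi_{\cI}$ exceeds both $u$ and the values of all non-neighbors of $\cI$. Any two winners are neighbors, so there are never more than $B$ of them.

Now suppose that with probability $q$ the whole field lies somewhat below $u$. Resample $\Phi_{\cI}$, keeping fixed the component of $\boldsymbol A$ independent of it. This barely moves the non-neighbors of $\cI$, and with probability $Q(u)$ it lifts $\Phi_{\cI}$ above $u$. So each $\cI$ wins with probability at least about $q\,Q(u)$. Summing over $\cI$ shows that $q$ is at most about $B/(nQ(u))$. Sections~\ref{sec:pf-main} and~\ref{sec:pf-prop} contain the complete proof.

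\section{The Overlap Gap Property}
We restate~\cite[Definition~5.1]{HK25} in our notation. Let $\boldsymbol A^{(0)},\boldsymbol A^{(1)},\dots$ be independent copies of $\boldsymbol A$.
\begin{definition}\label{def:ogp}
For $m\in\mathbb N$, $\gamma>0$, $\frac12<\nu_1<\nu_2<1$ and $\cT\subset[0,\pi/2]$, let $S_\gamma(m,\nu_1,\nu_2,\cT)$ consist of those $(\cI^1,\dots,\cI^m)\in\F^m$ for which:
\begin{itemize}
\item[(a)] $\nu_1k\le|I^\ell_j\cap I^{\ell'}_j|\le\nu_2k$ for all $j\in[p]$ and all $\ell\ne\ell'$;
\item[(b)] for some $\tau_1,\dots,\tau_m\in\cT$ and all $\ell\in[m]$,
\[
\Phi_{\cI^\ell}\bigl(\cos(\tau_\ell)\boldsymbol A^{(0)}+\sin(\tau_\ell)\boldsymbol A^{(\ell)}\bigr)\ge\gamma u_*.
\]
\end{itemize}
\end{definition}
\begin{theorem}\label{thm:ogp}
For all $\gamma>0$ and $\alpha\in(0,1)$ there are $P\in\mathbb N$, $\frac12<\nu_1<\nu_2<1$ and $c>0$ with the following property. If $m>1/\gamma^2$, $p\ge P$, $1\le k\le\alpha N$ and $|\cT|\le\binom Nk^{cp}$, then
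\[
\PP\bigl[S_\gamma(m,\nu_1,\nu_2,\cT)=\varnothing\bigr]\ge1-\binom Nk^{-cp}.
\]
\end{theorem}
\paragraph{Proof Sketch} As in~\cite{HK25}, we take a union bound. Where that paper uses Slepian's inequality and a multivariate tail estimate, we use that the sum of the $m$ values is a single normal variable. Summing in this way is a familiar step in OGP arguments; see, e.g.,~\cite[Proposition~4.2]{BGG25}. The details are in Section~\ref{sec:pf-ogp}.

\section{Open Questions and Future Work}
\paragraph{Rate in $p$} We do not expect the rate in Remark~\ref{rem:rate} to be optimal. What is the order of $1-M^*/\Em$ as a function of $p$, when $k=\lfloor\alpha N\rfloor$ and $N\to\infty$?

\paragraph{Other Entry Distributions} Our argument uses the exact independence of a Gaussian variable from the residuals of regression on it. It would be interesting to find an equally short argument for non-Gaussian entries.

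\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}
\paragraph{Upper Bound} A union bound and~\eqref{eq:tail} give
\begin{equation}\label{eq:upper}
\PP[M^*>\Em]\le nQ(u_*)\le\frac{1}{\sqrt{4\pi\log n}},\qquad
\PP[M^*>(1+\epsilon)\Em]\le n^{1-(1+\epsilon)^2}\le n^{-2\epsilon}.
\end{equation}

For the lower bound we use the following inequality, which is proved in Section~\ref{sec:pf-prop}.
\begin{proposition}\label{prop:gauss}
Let $X_1,\dots,X_n$ be jointly Gaussian $\cN(0,1)$ variables with correlations $\rho_{st}\ge0$, and let $\delta\in(0,1)$. Call $s$ and $t$ \emph{neighbors} if $\rho_{st}>\delta$. If every index has at most $B$ neighbors, itself included, then for all $u>0$,
\[
\PP\Bigl[\max_sX_s\le(1-2\delta)u\Bigr]\le\frac{B}{nQ(u)}+Q(u).
\]
\end{proposition}

\paragraph{A Counting Estimate} For $\cI,\cJ\in\F$ and $\theta\in(0,1]$, set
\[
d(\cI,\cJ):=\frac1{pk}\sum_{j=1}^p|I_j\triangle J_j|,\qquad
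\psi(\theta):=\theta\left(1+\frac{\log(e/\theta)}{\log(1/\alpha)}\right).
\]
Note that $\psi(\theta)\to0$ as $\theta\to0$. The next lemma is the usual volume bound for a Hamming ball.
\begin{lemma}\label{lem:ball}
For each $\cI\in\F$ and $\theta\in(0,1]$, at most $n^{\psi(\theta)}$ tuples $\cJ\in\F$ satisfy $d(\cI,\cJ)\le\theta$.
\end{lemma}
\begin{proof}
Such a $\cJ$ is determined by the set $\{(j,i):i\in I_j\triangle J_j\}\subset[p]\times[N]$, which has at most $r:=\theta pk$ elements. With $x:=r/(pN)\le1$, the number of these sets is at most
\[
\sum_{0\le\ell\le r}\binom{pN}{\ell}\le x^{-r}(1+x)^{pN}\le\left(\frac ex\right)^r=\left(\frac e\theta\cdot\frac Nk\right)^{\theta pk}\le\left(\frac Nk\right)^{pk\psi(\theta)}\le n^{\psi(\theta)}.
\]
The last two steps use $N/k\ge1/\alpha$ and $(N/k)^k\le\binom Nk$, respectively.
\end{proof}

\paragraph{Lower Bound} Let $\delta:=\epsilon/4$ and $\theta:=\frac2p\log\frac1\delta$. Since $\theta\to0$ as $p\to\infty$, and $n\ge2^p$, there is a $P^*(\epsilon,\alpha)$ such that for all $p\ge P^*$,
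\begin{equation}\label{eq:conditions}
\theta\le1,\qquad\psi(\theta)\le\delta/2,\qquad\delta u_*\ge\sqrt{2\pi}.
\end{equation}
By~\eqref{eq:cov} and $1-y\le e^{-y}$, we have $\rho(\cI,\cJ)\le e^{-p\,d(\cI,\cJ)/2}$. So $\rho(\cI,\cJ)>\delta$ implies $d(\cI,\cJ)<\theta$. By Lemma~\ref{lem:ball}, Proposition~\ref{prop:gauss} therefore applies to $(\Phi_{\cI})_{\cI\in\F}$ with $B=n^{\delta/2}$.

Take $u:=(1-2\delta)u_*$. Then $u\ge u_*/2$, so $Q(u)\le n^{-1/4}$ by~\eqref{eq:tail}. In the other direction, integrating the normal density over $[u,(1-\delta)u_*]$ gives
\[
Q(u)\ge\frac{\delta u_*}{\sqrt{2\pi}}\,n^{-(1-\delta)^2}\ge n^{-(1-\delta)}.
\]
Since $(1-2\delta)u\ge(1-\epsilon)u_*$, Proposition~\ref{prop:gauss} yields
\[
\PP\bigl[M^*\le(1-\epsilon)\Em\bigr]\le\frac{n^{\delta/2}}{n^{\delta}}+n^{-1/4}\le2n^{-\epsilon/8}.
\]
Together with~\eqref{eq:upper}, this proves~\eqref{eq:main1} and~\eqref{eq:main2}.\qed

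\subsection{Proof of Proposition~\ref{prop:gauss}}\label{sec:pf-prop}
For each $t$, define the events
\[
C_t:=\bigl\{X_s-\rho_{st}X_t\le(1-\delta)u\ \text{ for every non-neighbor $s$ of $t$}\bigr\},\qquad
D_t:=C_t\cap\{X_t>u\}.
\]
The vector $(X_s-\rho_{st}X_t)_s$ and the variable $X_t$ are jointly Gaussian and uncorrelated, hence independent. Thus $\PP[D_t]=\PP[C_t]\,Q(u)$.

On $D_t$, every non-neighbor $s$ of $t$ satisfies
\[
X_s\le\delta X_t+(1-\delta)u<X_t.
\]
If $D_s$ and $D_t$ both occur, then $s$ and $t$ must be neighbors, since otherwise $X_s<X_t<X_s$. So at most $B$ of the events $D_1,\dots,D_n$ occur at once. Taking expectations gives $Q(u)\sum_t\PP[C_t]\le B$, and we may fix an index $t$ with
\[
\PP[C_t]\le\frac{B}{nQ(u)}.
\]

Finally, suppose that $\max_sX_s\le(1-2\delta)u$ and $X_t\ge-u$. Then $X_s-\rho_{st}X_t\le(1-2\delta)u+\delta u$ for every non-neighbor $s$ of $t$, so $C_t$ occurs. Hence
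\[
\PP\Bigl[\max_sX_s\le(1-2\delta)u\Bigr]\le\PP[C_t]+\PP[X_t<-u]\le\frac{B}{nQ(u)}+Q(u).
\]
This proves Proposition~\ref{prop:gauss}, and the proof of Theorem~\ref{thm:main} is complete.\qed

\subsection{Proof of Theorem~\ref{thm:ogp}}\label{sec:pf-ogp}
Conditions (a) and (b) of Definition~\ref{def:ogp} pass to initial segments of a tuple. We may therefore assume that $m$ is the least integer exceeding $1/\gamma^2$. Write $m\gamma^2=1+4\eta$, where $\eta>0$, and set $c:=\eta/m$. Choose $\nu_1\in(\frac12,1)$ with $m\,\psi(2-2\nu_1)\le\eta$, then any $\nu_2\in(\nu_1,1)$, and then $P$ such that
\[
\frac{m\gamma^2}{1+m\nu_2^p}\ge1+3\eta\qquad\text{for all }p\ge P.
\]

\paragraph{Counting Term} Condition (a) implies $d(\cI^1,\cI^\ell)\le2-2\nu_1$ for every $\ell$. By Lemma~\ref{lem:ball}, at most $n^{1+\eta}$ tuples satisfy (a). There are at most $|\cT|^m\le n^\eta$ choices of $\tau_1,\dots,\tau_m$.

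\paragraph{Probability Term} Fix such a tuple and such angles, and let $Y_1,\dots,Y_m$ be the left sides in (b). They are jointly Gaussian standard normal variables, and for $\ell\ne\ell'$,
\[
\mathbb E[Y_\ell Y_{\ell'}]=\cos(\tau_\ell)\cos(\tau_{\ell'})\,\rho(\cI^\ell,\cI^{\ell'})\in[0,\nu_2^p].
\]
Their sum is thus centered normal with variance at most $m(1+m\nu_2^p)$. By~\eqref{eq:tail},
\[
\PP\Bigl[\min_\ell Y_\ell\ge\gamma u_*\Bigr]\le\PP\Bigl[\sum_\ell Y_\ell\ge m\gamma u_*\Bigr]\le n^{-m\gamma^2/(1+m\nu_2^p)}\le n^{-1-3\eta}.
\]
A union bound gives $\PP[S_\gamma(m,\nu_1,\nu_2,\cT)\ne\varnothing]\le n^{1+2\eta}\,n^{-1-3\eta}=n^{-\eta}\le n^{-c}$.\qed

\subsection{Proofs of Remarks~\ref{rem:rate} and~\ref{rem:alpha}}\label{sec:remarks}
\paragraph{Remark~\ref{rem:rate}} The proof of Theorem~\ref{thm:main} uses $p\ge P^*$ only through~\eqref{eq:conditions}. For $\epsilon=\epsilon_p$ and $p\ge3$ we have $\delta\ge1/p$, so $\theta\le(2\log p)/p<1$. Since $\psi$ is increasing on $(0,1]$ and $\log p\ge1$,
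\[
\psi(\theta)\le\frac{2\log p}{p}\left(1+\frac{\log(ep)}{\log(1/\alpha)}\right)\le\frac{2\log^2p}{p}\left(1+\frac{2}{\log(1/\alpha)}\right)=\frac{\epsilon_p}{8}=\frac\delta2.
\]
The third condition in~\eqref{eq:conditions} holds for large $N$, because $n\ge N^p$.\qed

\paragraph{Remark~\ref{rem:alpha}} Fix $p$, and take $\alpha$ so close to $1$ that $k=\lfloor\alpha N\rfloor$ satisfies $2p(N-k)/k\le1/16$ for large $N$. Each factor in~\eqref{eq:cov} is at least $1-(N-k)/k$, so
\[
\mathrm{Var}(\Phi_{\cJ}-\Phi_{\cI})=2\bigl(1-\rho(\cI,\cJ)\bigr)\le\frac{2p(N-k)}{k}\le\frac1{16}
\]
for all $\cI,\cJ$. Fix $\cI$. Outside an event of probability at most $nQ(u_*)+Q(u_*/12)=o(1)$, we have $\max_{\cJ}(\Phi_{\cJ}-\Phi_{\cI})\le u_*/4$ and $\Phi_{\cI}\le u_*/12$. Adding these gives $M^*\le\Em/3$.\qed

\end{document}
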